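\documentclass[onecolumn,notitlepage,aps,prl,showpacs]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Center manifolds and heterogeneity-induced limit cycles in large Gaussian networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


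\begin{abstract}
We prove a center manifold theorem for finite firing-rate networks with $n$ neurons per population and frozen, independent Gaussian weights of variance of order $1/n$. It applies near stationary states that lie below the classical threshold of chaos and have no unstable macroscopic mode. With probability exponentially close to one, the network has a locally attracting invariant manifold, on which the vector field is $C^1$-close to a deterministic limit. The equilibria and Hopf points of this limit are those of an explicit ODE for the means and variances. We deduce that quenched heterogeneity can create exactly periodic, exponentially stable oscillations. For an open set of excitatory/inhibitory mean couplings with centered inputs, all trajectories come to rest under weak disorder, and a stable cycle exists just below an explicit disorder level. For a suitable two-step sigmoid, increasing the disorder makes even a single population with i.i.d.\ weights oscillate. These cycles are small, but neither their amplitude nor the width of their basin vanishes as $n$ grows.
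\end{abstract}

\pacs{87.18.Sn, 87.19.lm, 05.45.-a, 02.10.Yn}
\maketitle

No two synapses of a cortical circuit have the same strength, and experiments indicate that this variability affects collective rhythms~\cite{aradi}. Hermann and Touboul~\cite{HT} proposed that it can be their very cause, and considered two versions of it:\\
\indent (i) \emph{quenched heterogeneity}, where the weights are drawn once and then frozen;\\
\indent (ii) \emph{stochastic synaptic noise}, where they fluctuate as white noises.\\
In case (ii) they reduced the mean-field limit to ODEs and located the transition to oscillations. In case (i) the limit is the non-Markovian equation of dynamical mean-field theory~\cite{SCS,BAG,FTC}. There the evidence came from simulations and from a bifurcation analysis in which the variance is held fixed. They asked why the oscillations appear, and why the two cases look so much alike.

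A proof in the quenched case meets two obstacles. The variance obeys no closed equation, so that later studies of oscillations also rely on approximations or numerical integration~\cite{CT,martorell}. Moreover, the limit theorems hold on bounded time intervals (see~\cite{CT} and the review~\cite{Treview}), and therefore do not identify the attractors of any finite network.

In this Letter, we remove both obstacles near stationary states that lie below the threshold of chaos. The disorder is not assumed to be small. We first show that the finite quenched network reduces to a low-dimensional ODE with a deterministic limit (Theorem~\ref{thm:main}). We then use this reduction to prove that heterogeneity induces stable oscillations in a class of excitatory/inhibitory networks (Theorem~\ref{thm:EI}). Finally we exhibit a sigmoid for which it does so in a single population, where no argument with a fixed variance could predict it (Theorem~\ref{thm:one}).

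We consider the firing-rate model of~\cite{HT} with $P$ populations of $n$ neurons each, unit time constants and constant inputs. The voltages $V^\alpha\in\R^n$ of population $\alpha$ satisfy
\begin{equation}\label{eq:net}
\dot V^\alpha=\cF_n(V)^\alpha:=-V^\alpha+I_\alpha\one+\sum_{\beta=1}^P J^{\alpha\beta}S(V^\beta),
\qquad
J^{\alpha\beta}=\frac{\bar J_{\alpha\beta}}{n}\one\one^T+\frac{\sigma_{\alpha\beta}}{\sqrt n}G^{\alpha\beta}.
\end{equation}
The entries of the $n\times n$ matrices $G^{\alpha\beta}$ are independent standard Gaussian variables. The sigmoid $S$ acts coordinatewise. It is smooth, positive, strictly increasing, and bounded together with each of its derivatives. We collect the parameters in $\theta=(\bar J,\sigma,I)$; in~\cite{HT} all the $\sigma_{\alpha\beta}$ are equal. Vectors of voltages are measured per neuron, $\|x\|^2=n^{-1}\sum x_i^2$ and $\|x\|_4^4=n^{-1}\sum x_i^4$, and matrices in operator norm. We write w.h.p.\ for ``with probability tending to one''. An event has \emph{overwhelming probability} if its probability is at least $1-e^{-cn}$ for some $c>0$ and all large $n$. This is the case of the event $\max\|G^{\alpha\beta}\|\le3\sqrt n$.

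For $X\sim\mathcal N(\mu,v)$, put
\[
f(\mu,v)=\E S(X),\qquad q(\mu,v)=\E S(X)^2,\qquad p(\mu,v)=\E S'(X)^2 .
\]
These functions satisfy the heat equation $\partial_v=\frac12\partial_\mu^2$. Subscripts $\mu,v$ denote derivatives, and a subscript $\beta$ denotes evaluation at $(\mu_\beta,v_\beta)$. With stochastic synaptic noise, the variances obey $\dot v_\alpha=-2v_\alpha+\sigma^2\sum_\beta f_\beta^2$~\cite{HT}. In the quenched case the corresponding role will be played by the \emph{moment equations} $\dot m=\cM_\theta(m)$ for $m=(\mu,v)\in\R^{2P}$:
\begin{equation}\label{eq:mom}
\dot\mu_\alpha=-\mu_\alpha+I_\alpha+\sum_\beta\bar J_{\alpha\beta}f_\beta,
\qquad
\dot v_\alpha=-v_\alpha+\sum_\beta\sigma_{\alpha\beta}^2q_\beta .
\end{equation}
They are not exact, but we shall see that their error is quadratic in the velocity. We work near a parameter $\theta_*$ and an equilibrium $m_*$ of~\eqref{eq:mom} that satisfy the following hypothesis.

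\medskip
\noindent\textbf{(H)} \emph{At $m_*$ all variances are positive, and the matrix $R=(\sigma_{\alpha\beta}^2p_\beta)$ has spectral radius $\rho(R)<1$. The Jacobian $A=D\cM_{\theta_*}(m_*)$ has $d\ge1$ eigenvalues on the imaginary axis, counted with multiplicity, and the others have negative real part.}
\medskip

The value $\rho(R)=1$ is the onset of chaos predicted by mean-field theory~\cite{SCS,KS,ASS}.

The quenched mean-field equation reads $\dot X^\alpha=-X^\alpha+I_\alpha+\sum_\beta U_{\alpha\beta}(t)$. Here the $U_{\alpha\beta}$ are independent Gaussian processes with mean $\bar J_{\alpha\beta}\E S(X^\beta_t)$ and covariance $\sigma_{\alpha\beta}^2\E[S(X^\beta_t)S(X^\beta_s)]$. We start by realizing it as an autonomous ODE in a Hilbert space.

Take independent standard Gaussian variables $\xi_j^{\alpha\beta}$, $j\ge0$, and call $j$ the level. Let $L^2$ be the space of their square integrable functions. Let $\cH$ be the space of $P$-tuples of elements of the closed linear span of $1$ and the $\xi_j^{\alpha\beta}$. The finite-dimensional subspace that uses only levels $\le k$ is denoted by $\cH_k$, and the orthogonal projection of $X$ on it by $X^{(k)}$. With all coefficients evaluated at $(\theta_*,m_*)$, set
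\[
X_*^\alpha=\mu_\alpha+\sum_\beta\sigma_{\alpha\beta}\sqrt{q_\beta}\,\xi_1^{\alpha\beta},
\qquad e_1^\beta=S(X_*^\beta)/\sqrt{q_\beta}.
\]
By~\eqref{eq:mom}, $X_*^\alpha$ has variance $v_\alpha$, so $e_1^\beta$ is a unit vector of $L^2$. Enumerate all monomials in the $\xi$'s by $j\ge2$, in such a way that the $j$th involves only levels $<j$. The Gram--Schmidt procedure then completes $e_1^\beta$ to an orthonormal basis $(e_j^\beta)_{j\ge1}$ of $L^2$. For $j\ge2$, $e_j^\beta$ is a continuous, polynomially bounded function of the levels $<j$. Define isometries $W^{\alpha\beta}$ of $L^2$ into itself by $W^{\alpha\beta}e_j^\beta=\xi_j^{\alpha\beta}$, $j\ge1$, and consider in $\cH$ the equation
\begin{equation}\label{eq:mf}
\dot X^\alpha=\cF(X)^\alpha:=-X^\alpha+I_\alpha+\sum_\beta\Big(\bar J_{\alpha\beta}\E S(X^\beta)+\sigma_{\alpha\beta}W^{\alpha\beta}S(X^\beta)\Big).
\end{equation}
The terms of the sum are independent Gaussian processes with the required mean and covariance. Solutions of~\eqref{eq:mf} thus solve the mean-field equation. The field $\cF$ is smooth, because all $L^s$ norms with $2\le s<\infty$ are equivalent on $\cH$. It vanishes at $X_*$ for $\theta=\theta_*$.

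Let $m(X)$ be the vector of means and variances of $X$. Computing the variance of $X^\alpha+\dot X^\alpha$ from~\eqref{eq:mf} gives $v_\alpha+\dot v_\alpha+\Var\dot X^\alpha=\sum_\beta\sigma_{\alpha\beta}^2q_\beta$. Therefore, exactly,
\begin{equation}\label{eq:exact}
\frac{d}{dt}m(X)=\cM_\theta(m(X))-(0,K),\qquad K_\alpha=\Var\dot X^\alpha .
\end{equation}
The memory of the quenched system acts on the moments only through $K$. Put $L=D\cF(X_*)$ and $\ell=Dm(X_*)$. Let $\lambda:\cH\to\R^d$ be $\ell$ followed by the spectral projection of $A$ on its center subspace, which we identify with $\R^d$.

\begin{proposition}\label{prop}
Assume (H). The operator $L$ has a center subspace $E_c$ of dimension $d$, which $\lambda$ maps onto $\R^d$, and $e^{tL}$ decays exponentially on $\ker\lambda$. Near $(0,\theta_*)$ there are $C^6$ maps $h(u,\theta)\in\cH$ and $g(u,\theta)\in\R^d$ with $h(0,\theta_*)=X_*$, with $D_uh(0,\theta_*)$ of range $E_c$, and with
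\begin{equation}\label{eq:cm}
\lambda(h(u,\theta)-X_*)=u,\qquad \cF(h)=D_uh\;g .
\end{equation}
Along the reduced equation $\dot u=g(u,\theta)$, the moments $m(h)$ satisfy~\eqref{eq:exact} with $K=O(|g|^2)$.
\end{proposition}

\begin{proof}
Since $K$ vanishes to second order at $X_*$, differentiating~\eqref{eq:exact} gives $\ell L=A\ell$. The map $\ell$ is onto because the variances are positive. Hence $\ker\ell$ is invariant, and $L$ acts as $A$ on the quotient. If $H\in\ker\ell$, then $H^\beta$ is centered and uncorrelated with $X_*^\beta$, hence independent of it. Consequently
\[
\E\big[((L+1)H)^\alpha\big]^2=\sum_\beta\sigma_{\alpha\beta}^2\,\E\big[S'(X_*^\beta)H^\beta\big]^2=\sum_\beta R_{\alpha\beta}\,\E[H^\beta]^2,
\]
where $\E[\,\cdot\,]^2$ is the second moment. On $\ker\ell$, the spectral radius of $L+1$ is thus at most $\sqrt{\rho(R)}<1$. This proves the assertions on $L$. The center manifold theorem with parameters~\cite[Ch.~2]{HI} provides $h$ and $g$. Finally, $K_\alpha$ is the variance of $(D_uh\,g)^\alpha$.
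\end{proof}

The map $u\mapsto m(h(u,\theta))$ is a local embedding. By~\eqref{eq:exact}, $g$ vanishes at $u$ if and only if $\cM_\theta$ vanishes at $m(h(u,\theta))$. The eigenvalues of $D_ug$ there are the $d$ eigenvalues of $D\cM_\theta$ near the imaginary axis. Equilibria, their changes of stability and Hopf frequencies can hence be read from~\eqref{eq:mom}. Our main result is that the same field $g$ governs the finite network, with no restriction on time.

\begin{theorem}\label{thm:main}
Assume (H). There are a closed ball $\B\subset\R^d$ centered at $0$, a neighborhood $\Theta$ of $\theta_*$ and constants $r,\gamma,C>0$ such that, for every $\eta>0$, the following holds with overwhelming probability. For all $\theta\in\Theta$ there are a $C^1$ map $\Psi:\B\to\R^{Pn}$ and an affine map $u_n:\R^{Pn}\to\R^d$, both $C$-Lipschitz and with $u_n\circ\Psi=\mathrm{id}$, such that:\\
\indent (i) $\cF_n(\Psi(u))=D\Psi(u)\,g_n(u)$, for a vector field $g_n$ with $\|g_n-g(\cdot,\theta)\|_{C^1(\B)}\le\eta$;\\
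\indent (ii) the empirical means and variances of $\Psi(u)$ are within $\eta$ of $m(h(u,\theta))$;\\
\indent (iii) for a solution of~\eqref{eq:net}, put $\Delta_t=\|V_t-\Psi(u_n(V_t))\|$. If $u_n(V_0)\in\B$ and $\Delta_0\le r$, then $\Delta_t\le Ce^{-\gamma t}\Delta_0$ as long as $u_n(V_t)$ stays in $\B$.
\end{theorem}

The proof has to deal with two features of~\eqref{eq:net}. The state around which we linearize depends on the weights. Also, $D\cF_n$ is not continuous uniformly in $n$, since changing a few voltages can change it by a quantity of order one. Lemmas~\ref{lem:plant} and~\ref{lem:embed} address the first point, and Lemmas~\ref{lem:bulk} and~\ref{lem:stab} the second. We begin by showing that a typical weight matrix is very close to one in which a stationary state has been planted.

\begin{lemma}\label{lem:plant}
Let $N=Pn$, and let $G_1,\dots,G_P$ be independent $N\times n$ standard Gaussian matrices. Let $\be^1,\dots,\be^P$ be any measurable maps from $(\R^N)^P$ to the Euclidean unit sphere of $\R^n$. One can couple $G$ with a standard Gaussian vector $\bxi=(\bxi^\beta)\in(\R^N)^P$ and with a copy $\tilde G$ of $G$ independent of $\bxi$, so that
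\[
\check G_\beta=\tilde G_\beta+(\bxi^\beta-\tilde G_\beta\be^\beta)(\be^\beta)^T,\qquad \be^\beta=\be^\beta(\bxi),
\]
satisfies $\E\|G-\check G\|_F^2=O(\log n)$, where $\|\cdot\|_F$ is the Frobenius norm.
\end{lemma}

\begin{proof}
Let $t=1-1/n$. Define $\hat G_\beta$ like $\check G_\beta$, with the term $\bxi^\beta$ replaced by $t\bxi^\beta+\sqrt{1-t^2}\,\tilde G_\beta\be^\beta$. Then $\E\|\hat G-\check G\|_F^2=2PN(1-t)=O(1)$.

Let $M_s(x,y)$ be Mehler's kernel: the density of two standard Gaussian vectors of $\R^N$ with correlation $s$, relative to two independent ones. The law of $\hat G$ has density $Z(G)=\E_{\bxi}\prod_\beta M_t(\bxi^\beta,G_\beta\be^\beta(\bxi))$ relative to the law of $G$. For fixed $\bxi,\bxi'$, the vectors $G_\beta\be^\beta(\bxi)$ and $G_\beta\be^\beta(\bxi')$ have correlation $c_\beta=\be^\beta(\bxi)\cdot\be^\beta(\bxi')$. Correlations multiply when Mehler kernels are composed. With $\bxi,\bxi'$ independent, we obtain
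\[
\E Z^2=\E\prod_\beta M_{t^2c_\beta}(\bxi^\beta,\bxi'^\beta)
\le\Big(\E\sup_{|s|\le t}M_s\Big)^P
\le\Big(1+\int_{-t}^t\E|\partial_sM_s|\,ds\Big)^P .
\]
By Cauchy--Schwarz, $(\E|\partial_sM_s|)^2$ is at most the Fisher information $N(1+s^2)/(1-s^2)^2\le2Nn^2$. The relative entropy of $\hat G$ with respect to $G$ is therefore at most $\log\E Z^2=O(\log n)$. Talagrand's inequality~\cite{talagrand} bounds the squared quadratic Wasserstein distance to a standard Gaussian measure by twice the relative entropy. It gives a coupling with $\E\|G-\hat G\|_F^2=O(\log n)$, which we glue to the joint law of $(\hat G,\bxi,\tilde G)$.
\end{proof}

We now build in $\R^n$ a copy $\bxi_j^{\alpha\beta}$ of each variable $\xi_j^{\alpha\beta}$ of level at most $k$, where $k$ is fixed as $n\to\infty$. If $\phi$ is a function of these variables, $[\phi]\in\R^n$ denotes its coordinatewise evaluation on the copies. We set $\iota X=([X^{(k),\alpha}])_\alpha$, which defines a linear map $\iota:\cH\to\R^{Pn}$.

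Apply Lemma~\ref{lem:plant} to the matrices $G_\beta$ obtained by stacking the $G^{\alpha\beta}$ over $\alpha$. The blocks of $\bxi$ serve as the copies $\bxi_1^{\alpha\beta}$, and $\be^\beta=\be_1^\beta$ is the unit vector along $[e_1^\beta]$. Put $\bxi_0^{\alpha\beta}=\tilde G^{\alpha\beta}\be_1^\beta$. For $j=2,\dots,k$ in turn, let $\be_j^\beta$ be $[e_j^\beta]$ orthonormalized against $\be_1^\beta,\dots,\be_{j-1}^\beta$ (any orthogonal unit vector if this degenerates), and put $\bxi_j^{\alpha\beta}=\tilde G^{\alpha\beta}\be_j^\beta$.

Each new direction is determined by the vectors already revealed, and is orthogonal to the directions already used. All the $\bxi_j^{\alpha\beta}$ are thus independent standard Gaussian vectors. By construction and by the law of large numbers,
\begin{equation}\label{eq:frames}
\check G^{\alpha\beta}\be_j^\beta=\bxi_j^{\alpha\beta},\qquad \|\sqrt n\,\be_j^\beta-[e_j^\beta]\|=o(1)\qquad(1\le j\le k),
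\end{equation}
where $o(1)$ is meant in probability. For the same reason, $\iota$ preserves the inner product of $\cH_k$ up to $o(1)$, and w.h.p.\ $\|\iota H\|+\|\iota H\|_4\le C\|H\|$ for all $H\in\cH$. Here and until the end of the proof of Theorem~\ref{thm:main}, \emph{constants do not depend on $k$, $n$ or $\eta$}.

The components of $\lambda$ are inner products with elements of $\cH_1$. Taking inner products with the images of these elements under $\iota$ defines $\lambda_n:\R^{Pn}\to\R^d$, and $\|\lambda_n\iota-\lambda\|=o(1)$.

\begin{lemma}\label{lem:embed}
Let $\cK\subset\cH$ be compact and let $\eta>0$. If $k$ is large enough, then w.h.p., uniformly for $X,H\in\cK$ and for $\theta$ in a bounded set,
\[
\|\cF_n(\iota X)-\iota\cF(X)\|\le\eta,\qquad \|D\cF_n(\iota X)\,\iota H-\iota\,D\cF(X)H\|\le\eta .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:plant} we may replace $G$ by $\check G$. Let $\phi$ be $S(X^\beta)$ or $S'(X^\beta)H^\beta$. Let $\phi_k$ be the same expression in $X^{(k)},H^{(k)}$, and let $\hat\phi_k=\sum_{j\le k}\E[\phi e_j^\beta]e_j^\beta$. We must show that the empirical mean of $[\phi_k]$ is close to $\E\phi$, and that $n^{-1/2}\check G^{\alpha\beta}[\phi_k]$ is close to $[(W^{\alpha\beta}\phi)^{(k)}]$.

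The functions $\phi$ range over a compact subset of $L^2$, and both $\phi_k$ and $\hat\phi_k$ converge to $\phi$ uniformly in $X,H$. For fixed $k$, they depend continuously on a parameter in a finite-dimensional compact set and have a polynomial envelope. The law of large numbers is thus uniform. This gives the claim on means, and shows that $\|[\phi_k]-[\hat\phi_k]\|$ is uniformly small. It remains to note that $\|\check G^{\alpha\beta}\|\le C\sqrt n$ and that, by~\eqref{eq:frames},
\[
n^{-1/2}\check G^{\alpha\beta}[\hat\phi_k]=\sum_{j=1}^k\E[\phi e_j^\beta]\,\bxi_j^{\alpha\beta}+o(1)=[(W^{\alpha\beta}\phi)^{(k)}]+o(1).\qedhere
\]
\end{proof}

We turn to stability. Let $\check J$ be the weight matrix at $\theta_*$ built from $\check G$, and let $\tilde J$ be the matrix with blocks $\sigma_{\alpha\beta}\tilde G^{\alpha\beta}/\sqrt n$. Put $D_*=\mathrm{diag}\,S'(\iota X_*)$. Let $\cD_\eps$ be the convex set of diagonal matrices with entries in $[0,\sup S']$ whose diagonal is within $\eps$ of that of $D_*$ for the vector norm $\|\cdot\|$. H\"older's inequality gives
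\begin{equation}\label{eq:holder}
\|(D-D_*)\iota H\|\le C\sqrt\eps\,\|H\|\qquad(D\in\cD_\eps,\ H\in\cH).
\end{equation}

We use the following theorem of Bandeira, Boedihardjo and van Handel~\cite[Thm.~2.1]{BBvH}. Let $Y=A_0+\sum g_iA_i$ be a self-adjoint matrix of size $N$, with independent standard Gaussian $g_i$. Let $Y_{\rm free}=A_0\otimes1+\sum A_i\otimes s_i$, with free standard semicircular $s_i$. Put $\mathsf s^2=\|\sum A_i^2\|$, and let $\mathsf v^2$ be the norm of the covariance matrix of the entries of $Y$. Then, with probability at least $1-e^{-t^2}$, the spectrum of $Y$ lies within $C(\sqrt{\mathsf{sv}}\,(\log N)^{3/4}+\mathsf vt)$ of that of $Y_{\rm free}$, where $C$ is universal.

\begin{lemma}\label{lem:bulk}
There are $C,\gamma_0>0$ such that for every $T$ there is $\eps>0$ with the following property. W.h.p., for all measurable paths $D(t)\in\cD_\eps$, the propagator of $\dot w=-w+\tilde JD(t)w$ satisfies $\|U_0(t,0)\|\le Ce^{-\gamma_0t}$ on $[0,T]$.
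\end{lemma}

\begin{proof}
Choose $\eps_0>0$ and $\varrho<1$ such that $R'=(\sigma_{\alpha\beta}^2(\sqrt{p_\beta}+2\eps_0)^2)$ has spectral radius less than $\varrho^2$. Condition on $\bxi_1$, which determines $D_*$ and is independent of $\tilde J$. W.h.p., the mean square of the entries of any $D\in\cD_{\eps_0}$ in population $\beta$ is at most $(\sqrt{p_\beta}+2\eps_0)^2$.

Fix an integer $M$ and $D_1,\dots,D_M\in\cD_{\eps_0}$. Let $\mathcal N$ be the matrix with $(M+1)\times(M+1)$ blocks whose block $(t,t-1)$ is $\varrho^{-1}\tilde JD_t$, the other blocks being zero. Write $\mathcal N=\sum g_iA_i$, where $g_i$ runs over the entries of $\tilde G$. Realize $s_i=l_i+l_i^*$ with creation operators, so that $l_i^*l_j=\delta_{ij}$. Then $\mathcal N_{\rm free}=\mathsf a+\mathsf b$, with $\mathsf a=\sum A_i\otimes l_i$ and $\mathsf b=\sum A_i\otimes l_i^*$. Only the diagonal entries of $\tilde J$ contribute to $\mathsf{ba}=\sum A_i^2\otimes1$, whose norm is $O(1/n)$. Hence
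\[
1-\mathcal N_{\rm free}=(1-\mathsf b)(1-\mathsf a)+O(1/n).
\]
For neurons $x,y$ in populations $\alpha,\beta$, set $T_t(x,y)=\sigma_{\alpha\beta}^2D_t(y)^2/n$. The operators $(\mathsf a^j)^*\mathsf a^j$ and $\mathsf b^j(\mathsf b^j)^*$ are diagonal. Their nonzero entries are respectively column sums and row sums of the products $\varrho^{-2j}T_{t+j}\cdots T_{t+1}$. Summing population by population bounds these by $C\varrho^{-2j}\|R'^{\,j-1}\|$, which decays geometrically. The Neumann series then show that, for large $n$, $\|(1-\mathcal N_{\rm free})^{-1}\|$ is bounded independently of $M$.

Apply the theorem quoted above to the self-adjoint dilation of $1-\mathcal N$, for which $\mathsf s\le C$ and $\mathsf v^2\le CM/n$. We get $\|(1-\mathcal N)^{-1}\|\le C_0$ with probability at least $1-e^{-c_Mn}$, where $C_0$ is independent of $M$. Reading off the blocks of the inverse,
\begin{equation}\label{eq:prod}
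\|\tilde JD_j\cdots\tilde JD_1\|\le C_0\varrho^j\qquad(j\le M).
\end{equation}

To make this uniform over $\cD_\eps$, round each entry of $D-D_*$ toward zero to a multiple of $\sqrt\eps$. The rounded matrix is still in $\cD_\eps$, and differs from $D_*$ in at most $\eps n$ entries. There are at most $\exp(C\eps n\log(1/\eps))$ such matrices. For $\eps$ small in terms of $M$, a union bound gives~\eqref{eq:prod} for all rounded $M$-tuples. Rounding changes the products by at most $C_M\sqrt\eps$. So w.h.p.~\eqref{eq:prod} holds on all of $\cD_\eps^M$, with $2C_0$ in place of $C_0$. The Dyson series now gives
\[
\|U_0(t,0)\|\le2C_0e^{-(1-\varrho)t}+e^{-t}\sum_{j>M}(Ct)^j/j!\,,
\]
and we choose $M$ so that the last sum is at most $1$ on $[0,T]$.
\end{proof}

Put $h_1=D_uh(0,\theta_*)$ and $Q_n=1-\iota h_1\lambda_n$. The next lemma says that the network contracts once its critical directions are removed.

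\begin{lemma}\label{lem:stab}
There are $C_1,\gamma,\eps>0$ such that, for every large enough $k$, the following holds w.h.p. For all measurable paths with $D(t)\in\cD_\eps$ and $\|Z(t)\|\le\eps$, the propagator of $\dot w=(-1+Q_n\check JD(t)+Z(t))w$ satisfies $\|U(t,s)\|\le C_1e^{-\gamma(t-s)}$ for all $t\ge s$.
\end{lemma}

\begin{proof}
Let $\hat L=-1+(1-h_1\lambda)(L+1)$. This operator equals $L$ on $\ker\lambda$ and $-1$ on $E_c$. After decreasing $\gamma_0$, we have $\|e^{t\hat L}\|\le Ce^{-\gamma_0t}$.

Fix $T$, and take first $Z=0$. Let $H$ be a unit vector of the finite-dimensional space $\cH_1+E_c$. The vectors $e^{t\hat L}H$, for all such $H$ and all $t\le T$, form a compact set. Apply Lemma~\ref{lem:embed} to this set and to $X_*$, and use~\eqref{eq:holder}. It follows that $\iota e^{t\hat L}H$ solves our equation up to a residual of norm $C(\eta+\sqrt\eps)$. By Gronwall's lemma,
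\[
\|U(T,s)\iota H\|\le Ce^{-\gamma_0(T-s)}+C_T(\eta+\sqrt\eps)\qquad(0\le s\le T).
\]
Since $\check G^{\alpha\beta}-\tilde G^{\alpha\beta}=(\bxi_1^{\alpha\beta}-\bxi_0^{\alpha\beta})(\be_1^\beta)^T$, we can write $Q_n\check J=\tilde J+\iota\Lambda$ with $\Lambda:\R^{Pn}\to\cH_1+E_c$ and $\|\Lambda\|\le C$. Duhamel's formula reads
\[
U(T,0)=U_0(T,0)+\int_0^TU(T,s)\,\iota\Lambda D(s)\,U_0(s,0)\,ds .
\]
With Lemma~\ref{lem:bulk}, it gives $\|U(T,0)\|\le C(1+T)e^{-\gamma_0T}+C_T(\eta+\sqrt\eps)$. Restoring $Z$ adds at most $C_T\eps$. Choose $T$, and then $\eps$ and $\eta$, so that the total is at most $1/2$. This bound holds for all paths, so it can be iterated.
\end{proof}

The last ingredient is Hadamard's graph transform (see~\cite{HPS}). We include the argument because the constants must not depend on the dimension or on a modulus of continuity.

\begin{lemma}\label{lem:graph}
Given $C_1\ge1$ and $\gamma>0$, there are $\delta,C_2>0$ with the following property. Let $\dot u=a(u,w)$, $\dot w=b(u,w)$ be a $C^2$ system with bounded first derivatives on $\R^d\times\{\|w\|\le r\}$, where $w$ lies in a finite-dimensional Euclidean space. Assume that\\
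\indent (i) every linear equation with coefficients in the convex hull of the values of $b_w$ has $\|U(t,s)\|\le C_1e^{-\gamma(t-s)}$;\\
\indent (ii) $|x\cdot a_ux|\le\gamma|x|^2/4$ for all $x\in\R^d$, and $\|a_w\|\le C_1$;\\
\indent (iii) $\|b_u\|\le\delta$ and $\|b(u,0)\|\le\delta r$.\\
Then there is an invariant $C^1$ graph $w=\psi(u)$ with $\|\psi\|\le C_2\sup\|b(u,0)\|$ and $\|D\psi\|\le C_2\sup\|b_u(u,\psi(u))\|$. Solutions with $\|w_0\|\le r/C_1$ satisfy $\|w_t-\psi(u_t)\|\le C_2e^{-\gamma t/2}\|w_0-\psi(u_0)\|$.
\end{lemma}

\begin{proof}
Let $|w|_*$ be the supremum of $e^{\gamma t}\|U(t,0)w\|$ over $t\ge0$ and over all the equations in (i). Then $\|w\|\le|w|_*\le C_1\|w\|$, and these equations contract $|\cdot|_*$ at rate $\gamma$. In terms of upper right derivatives,
\[
\tfrac{d}{dt}|w|_*\le-\gamma|w|_*+C_1\|b(u,0)\| ,
\]
so the tube $|w|_*\le r$ is forward invariant. The difference $(\hat u,\hat w)$ of two solutions in the tube satisfies
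\[
\tfrac{d}{dt}|\hat w|_*\le-\gamma|\hat w|_*+C_1\delta|\hat u|,\qquad
\big|\tfrac{d}{dt}|\hat u|\big|\le\tfrac\gamma4|\hat u|+C_1|\hat w|_* .
\]
Put $s=\gamma/(4C_1)$. For small $\delta$, the cones $|\hat w|_*\le s|\hat u|$ and $|\hat w|_*\le s|\hat u|/2$ are forward invariant. Inside the larger cone, the logarithmic derivative of $|\hat u|$ is at most $\gamma/2$ in modulus. Outside it, $|\hat w|_*$ decays at rate at least $3\gamma/4$.

On a graph over $\R^d$ of slope at most $s/2$, the map $u_0\mapsto u_t$ is therefore bi-Lipschitz, hence onto. So the flow maps this class of graphs to itself. Take any solution in the tube, and the solution issued from the graph that has the same $u$ at time $t$. Unless they coincide, their difference lies outside the larger cone on $[0,t]$. In particular, $|\hat w_0|_*$ is at most twice the initial vertical distance to the graph. Vertical distances are thus multiplied by at most $2e^{-3\gamma t/4}$. The contraction principle gives an invariant graph $\psi$, and the same bound gives the attraction estimate.

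Applied to the variational equation along the graph, this argument gives an invariant field of $d$-planes in the smaller cone. The field is continuous, being a uniform limit of continuous fields. A limit of normalized secants of the graph stays in the cone under the backward linearized flow. Its vertical distance to the plane is therefore $O(e^{\gamma t/2}e^{-3\gamma t/4})$ for every $t$, hence zero. So $\psi$ is $C^1$.

Finally, orbits on the graph exist for all negative times. The first differential inequality then bounds $\psi$. The slope $\varsigma$ of a tangent vector obeys $\dot\varsigma\le-\gamma\varsigma/2+C_1\|b_u\|$, which bounds $D\psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We take $C_1,\gamma,\eps$ from Lemma~\ref{lem:stab}. We then choose $\B$, $\Theta$ and $r$, then $\eta$, and $k$ last. Since $A_c=D_ug(0,\theta_*)$ has imaginary spectrum, $\R^d$ has an inner product with $|x\cdot A_cx|\le\gamma|x|^2/8$. Apply Lemma~\ref{lem:embed} to a compact set that contains the values of $h$ and of its first derivatives in $u$ on $2\B\times\Theta$. We drop $\theta$ from the notation. Set $u_n(V)=\lambda_n(V-\iota X_*)$ and
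\[
h_n(u)=\iota h(u)+\iota h_1(\lambda_n\iota h_1)^{-1}\big(u-u_n(\iota h(u))\big).
\]
Then $u_n\circ h_n=\mathrm{id}$, and $h_n-\iota h=o(1)$ in $C^2$. In the coordinates $V=h_n(u)+w$ with $w\in\ker\lambda_n$, the network reads
\[
\dot u=a(u,w)=\lambda_n\cF_n(V),\qquad \dot w=b(u,w)=\cF_n(V)-Dh_n(u)\,a(u,w).
\]

First, $b_w$ is the restriction to $\ker\lambda_n$ of $-1+(1-Dh_n(u)\lambda_n)J\,\mathrm{diag}\,S'(V)$. If $\B$, $\Theta$ and $r$ are small and $\|w\|\le r$, this matrix belongs to the convex class of Lemma~\ref{lem:stab}. Moreover $\|a_w\|\le C$, and we enlarge $C_1$ accordingly.

Next, differentiating~\eqref{eq:cm} gives $D\cF(h)Dh=D^2h[\cdot,g]+Dh\,Dg$, together with $\lambda Dh=\mathrm{id}$ and $\lambda D^2h=0$. By Lemma~\ref{lem:embed}, and by H\"older's inequality as in~\eqref{eq:holder},
\[
\cF_n(V)=\iota\,Dh\,g+O(\eta+\|w\|),\qquad
D\cF_n(V)Dh_n=\iota\big(D^2h[\cdot,g]+Dh\,Dg\big)+O(\eta+\|w\|^{1/2}).
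\]
Apply $\lambda_n$, and use $b_u=D\cF_n(V)Dh_n-D^2h_n[\cdot,a]-Dh_n\,a_u$. We find
\begin{equation}\label{eq:est}
|a-g|+\|b\|\le C(\eta+\|w\|),\qquad \|a_u-Dg\|+\|b_u\|\le C(\eta+\|w\|^{1/2}).
\end{equation}

Let $\pi:\R^d\to2\B$ be smooth, $1$-Lipschitz and equal to the identity on $\B$. Extend the system from $\B$ to all $u\in\R^d$ by $A_c(u-\pi(u))+a(\pi(u),w)$ and $b(\pi(u),w)$. For $\B,\Theta,r$ small and then $\eta$ small, \eqref{eq:est} shows that Lemma~\ref{lem:graph} applies. It gives $\|\psi\|\le C\eta$, and hence $\|D\psi\|\le C\sqrt\eta$. Put $\Psi=h_n+\psi$ and $g_n(u)=a(u,\psi(u))$. After renaming the constants and $\eta$, (i) follows from~\eqref{eq:est}, (ii) from the law of large numbers, and (iii) from Lemma~\ref{lem:graph}.

This proves the conclusions w.h.p. The true matrices entered only through the smallness of $\|G-\check G\|/\sqrt n$. So there is $c=c(\eta)>0$ such that, w.h.p., the conclusions hold for every matrix within Frobenius distance $c\sqrt n$ of $G$. By the Gaussian isoperimetric inequality, the $c\sqrt n$-neighborhood of a set of probability at least $1/2$ has probability at least $1-e^{-c^2n/2}$.
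\end{proof}

Because the approximation is in $C^1$, hyperbolic attractors of $g$ become attractors of the network.

\begin{corollary}\label{cor}
Assume (H), let $\theta\in\Theta$, and let $\cO$ be a hyperbolic stable cycle (or equilibrium) of $g(\cdot,\theta)$ in the interior of $\B$. For every $\eta>0$, with overwhelming probability, the network has an exponentially stable cycle (or equilibrium) whose period and empirical moments are within $\eta$ of those of the mean-field solution $h(\cO)$. Its basin contains a neighborhood of it whose radius is independent of $n$ and $\eta$.

If the solution of~\eqref{eq:mf} issued from a deterministic $x\in\R^P$ converges to $h(\cO)$, then this basin contains the initial condition $V^\alpha=x_\alpha\one$ with overwhelming probability.
\end{corollary}

\begin{proof}
Choose a compact neighborhood $\mathcal U\subset\B$ of $\cO$ on whose boundary $g$ points strictly inward. Take it so small that, for every field $C^1$-close to $g$, the maximal invariant set in $\mathcal U$ is the continuation of $\cO$. Let $\cO_n$ be this continuation for $g_n$.

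If $V_0$ is within a small distance $r'$ of $\Psi(\cO_n)$, then by (iii) $u=u_n(V_t)$ satisfies $|\dot u-g_n(u)|\le Cr'e^{-\gamma t}$, and cannot leave $\mathcal U$. The limit set of the trajectory is an invariant subset of $\Psi(\mathcal U)$, and thus equals $\Psi(\cO_n)$. Stability is exponential along the manifold by hyperbolicity, and across it by (iii).

For the last claim, choose $T$ such that $X_T$ is much closer than $r'$ to $h(\cO)$. Add $\{X_t:t\le T\}$ to the compact set used in Lemma~\ref{lem:embed}. Since $V_0=\iota X_0$, Gronwall's lemma gives $\|V_T-\iota X_T\|\le C_T\eta$, so $V_T$ is in the basin for small $\eta$. The probability is improved by isoperimetry as before.
\end{proof}

When the first part of Corollary~\ref{cor} holds with a cycle, we say that the network \emph{oscillates}. When it holds with an equilibrium, we say that the network \emph{has a stable rest state}. On such a cycle all neurons are exactly periodic with a common period, and the moments vary by an amount that does not vanish as $n\to\infty$.

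We now apply the reduction to the excitatory/inhibitory network of~\cite{HT}. Let $P=2$ and $\sigma_{\alpha\beta}=\sigma$, and let $S=\Phi$ be the Gaussian distribution function, so that $f=\Phi(\mu/\sqrt{1+v})$. We use the \emph{centered inputs} $I=-\frac12\bar J(1,1)^T$. Write $\bar J=\kappa M$ with $\kappa=\frac12\mathrm{tr}\,\bar J$. Suppose that $\kappa>\sqrt{2\pi}$ and that $M$ has eigenvalues $1\pm i\omega$ with $\omega>0$. Let $M\zeta=(1+i\omega)\zeta$ with $\zeta_1=1$. Define
\begin{gather*}
v_H=\frac{\kappa^2}{2\pi}-1,\qquad q_H=\frac14+\frac1{2\pi}\arcsin\frac{v_H}{1+v_H},\qquad \sigma_H^2=\frac{v_H}{2q_H},\\
\rho=\frac{\sigma_H^2}{\pi\sqrt{1+2v_H}},\qquad \nu=\frac{\rho}{1+v_H},\qquad
Y=\frac{\sigma_H^4\,|\zeta_1+\zeta_2|^2}{\kappa^2\,((1-\nu)^2+\omega^2)},
\end{gather*}
and
\begin{equation}\label{eq:Gamma}
\Gamma=-\frac{1-\nu}{4}\sum_\alpha M_{\alpha\alpha}|\zeta_\alpha|^2-\frac\nu2|\zeta|^2
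+\Big(\frac{1-\nu}{4(1+v_H)}+\frac{\nu}{2(1+2v_H)}\Big)Y
+\frac{\omega^2\rho}{2(1+\omega^2-\rho)}\Big(|\zeta|^2-\frac{Y}{1+2v_H}\Big).
\end{equation}

\begin{theorem}\label{thm:EI}
In this setting, assume $\rho<1$.\\
\indent (i) If $\Gamma<0$, there is $\delta>0$ such that the network oscillates for each $\sigma\in(\sigma_H-\delta,\sigma_H)$, and has a stable rest state for each $\sigma\in(\sigma_H,\sigma_H+\delta)$.\\
\indent (ii) If moreover $\sigma_H^2<\pi$, then for each $\sigma\in(\sigma_H-\delta,\sigma_H)$ and each small enough nonzero $x\in\R^2$, the trajectory issued from $V^\alpha=x_\alpha\one$ converges to the cycle with overwhelming probability.\\
\indent (iii) Let $\bar J_0=\kappa_0\left(\begin{smallmatrix}2&-1\\1&0\end{smallmatrix}\right)$, where $\kappa_0>\sqrt{2\pi}$ gives $\rho<1$. There is $\sigma_0>0$ such that, for every $\bar J$ with nonreal eigenvalues that is close enough to $\bar J_0$, one has $\Gamma<0$ and, with overwhelming probability, every trajectory of~\eqref{eq:net} converges to an equilibrium for all $\sigma\le\sigma_0$.
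\end{theorem}

The matrices in (iii) form a nonempty open set, and for them the oscillations are caused by the heterogeneity. For instance, $\bar J=2\sqrt\pi\left(\begin{smallmatrix}2&-1\\1+\omega^2&0\end{smallmatrix}\right)$ gives $v_H=1$, $\sigma_H^2=3/2$ and $\rho=\sqrt3/(2\pi)$. All three parts then apply for small $\omega$.

\begin{proof}
(i) We use the classical formulas
\[
q(0,v)=\frac14+\frac1{2\pi}\arcsin\frac v{1+v},\qquad p(0,v)=\frac1{2\pi\sqrt{1+2v}},\qquad q_v(0,v)=\frac{p(0,v)}{1+v}.
\]
The moment equations have the equilibrium $\mu=0$, $v_1=v_2=v(\sigma)$, where $v=2\sigma^2q(0,v)$ and $v(\sigma_H)=v_H$. At $\sigma_H$ we have $\rho(R)=\rho$ and $2\sigma_H^2q_v=\nu<1$, so $v'(\sigma_H)>0$. Since $f_v(0,v)=0$, the Jacobian is block triangular. Its variance block has eigenvalues $-1$ and $\nu-1$ at $\sigma_H$. Its mean block has eigenvalues $-1+(1\pm i\omega)\sqrt{(1+v_H)/(1+v(\sigma))}$.

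Thus (H) holds with $d=2$, and a pair of eigenvalues of $Dg$ crosses the imaginary axis transversally, from right to left, at $\sigma_H$. The Hopf theorem~\cite{GH} gives a family of cycles of small amplitude $a$, with $\sigma^2-\sigma_H^2=O(a^2)$. They are hyperbolic and stable if the coefficient of $a^2$ in this expansion is negative. We claim that
\begin{equation}\label{eq:branch}
2q_H(\sigma^2-\sigma_H^2)=\Gamma a^2+O(a^3).
\end{equation}
Given this, (i) follows from Corollary~\ref{cor}.

Let $lM=(1+i\omega)l$ with $l\zeta=1$, and put $z=l\mu$, so that $\mu=2\re(z\zeta)$. Normalize $a$ by $z=ae^{i\omega t}/\sqrt2+O(a^2)$. On a periodic solution of~\eqref{eq:mf},
\[
X^\alpha_t-\mu_\alpha(t)=\sigma\sum_\beta W^{\alpha\beta}\int_{-\infty}^te^{t'-t}S(X^\beta_{t'})\,dt' .
\]
The two populations therefore have the same variance $v_H+y(t)$, and the same $K$. Put $s=1+v_H$, $\chi=(1+y/s)^{-1/2}$ and $\varphi=\sigma_H^2(\mu_1+\mu_2)/\kappa$. Since $q-f$ is even in $\mu$, identity~\eqref{eq:exact} expands as
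\begin{align}
\dot\mu&=-\mu+M\Big(\chi\mu-\frac{\mu^3}{6s}\Big)+O(a^4),\label{eq:mu}\\
\dot y&=-(1-\nu)y+\chi\varphi+2q_H(\sigma^2-\sigma_H^2)+\frac\nu2|\mu|^2-\frac\nu2\Big(\frac1s+\frac1{1+2v_H}\Big)y^2-K+O(a^3),\label{eq:y}
\end{align}
where the cube is componentwise. We denote by $\av{\cdot}$ the average over a period, and by $\simeq$ equality up to $O(a^3)$. To first order $\dot y+(1-\nu)y=\varphi$, which gives $\av{y^2}\simeq a^2Y$. Also $\av{|\mu|^2}\simeq a^2|\zeta|^2$. Three averages remain to be computed.

For $\av y$, apply $l$ to~\eqref{eq:mu}, divide by $z$ and average the real part. We have $\av{\mu_\alpha^3/z}\simeq\frac32a^2|\zeta_\alpha|^2\zeta_\alpha$ and $2\re[(1+i\omega)\zeta_\alpha l_\alpha]=M_{\alpha\alpha}$. Hence $\av\chi-1\simeq a^2\sum M_{\alpha\alpha}|\zeta_\alpha|^2/(8s)$. Expanding $\chi$ to second order,
\[
\av y\simeq\frac{3a^2Y}{4s}-\frac{a^2}4\sum_\alpha M_{\alpha\alpha}|\zeta_\alpha|^2 .
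\]

For $\av{\chi\varphi}$, the average of~\eqref{eq:mu} gives $(M-1)\av{\chi\mu}\simeq\av{y\mu}/(2s)$. Since $(M-1)^2=-\omega^2$ and $(M-1)\mu=\dot\mu+O(a^2)$, an integration by parts yields $\av{\chi\mu}\simeq\av{\dot y\mu}/(2s\omega^2)$. Therefore
\[
\av{\chi\varphi}\simeq\frac{\av{\dot y\varphi}}{2s\omega^2}\simeq\frac{\av{\dot y^2}}{2s\omega^2}\simeq\frac{a^2Y}{2s}.
\]

For $\av K$, let $H^\alpha$ be the centered part of $X^\alpha-X_*^\alpha$. To first order, it is harmonic in time with frequency $\omega$, has covariance $y/2$ with $X_*^\alpha$, and satisfies $H^\alpha+\dot H^\alpha=\sigma_H\sum_\beta W^{\alpha\beta}\big(S'(X_*^\beta)(\mu_\beta+H^\beta)\big)$. As $S'^2$ is even, Gaussian integration by parts gives
\[
\E\big[S'(X_*^\beta)^2(\mu_\beta+H^\beta)^2\big]\simeq p\,(\mu_\beta^2+\Var H^\beta)+\tfrac12p_v\,y^2,\qquad p_v=-\frac{p}{1+2v_H}.
\]
Taking variances and averaging, we see that $\mathsf N=\av{\Var H^\alpha}$ is independent of $\alpha$ to this order, and that
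\[
(1+\omega^2)\mathsf N\simeq\rho\,\mathsf N+\frac{\rho a^2}2\Big(|\zeta|^2-\frac Y{1+2v_H}\Big),\qquad\av K\simeq\omega^2\mathsf N .
\]
Substituting these averages into the average of~\eqref{eq:y} proves~\eqref{eq:branch}.

(ii) The subspace $\{\mu=0\}$ of $\cH$ is invariant under~\eqref{eq:mf}. On it, $\cF+\mathrm{id}$ has Lipschitz constant at most $\sqrt2\,\sigma\sup S'=\sigma/\sqrt\pi<1$. The solution issued from $0$ thus converges to the equilibrium $X_\sigma$, and the solution issued from a small $x$ passes close to $X_\sigma$. The center manifold attracts nearby solutions with asymptotic phase, so this solution converges either to $X_\sigma$ or to the cycle. For $x\ne0$ we have $z\ne0$ at all times. Since $v(\sigma)<v_H$, \eqref{eq:mu} shows that $|z|$ increases near $X_\sigma$. The limit is therefore the cycle, and Corollary~\ref{cor} applies.

(iii) As $\bar J\to\bar J_0$, we have $\omega\to0$ and $\zeta\to(1,1)$. Put $t=v_H/(1+v_H)$. The bound $q_H\ge t(\frac14+\frac1{2\pi})$ gives $t^2/q_H^2<2\pi$, so that $Y/(1+v_H)<(1-\nu)^{-2}$ in the limit. Also $\nu\le\frac2\pi t\sqrt{1-t}<\frac14$. Hence
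\[
\lim\Gamma\le(1+\nu)\Big(-\frac12+\frac1{4(1-\nu)^2}\Big)<0 .
\]

We next study the homogeneous network at $\bar J_0$. With $F=\kappa_0(\Phi-\frac12)$, it reduces to
\begin{equation}\label{eq:planar}
\dot\mu_1=-\mu_1+2F(\mu_1)-F(\mu_2),\qquad\dot\mu_2=-\mu_2+F(\mu_1).
\end{equation}
The function $F$ is bounded, odd and increasing, it is strictly concave on $(0,\infty)$, and $F'(0)>1$. The diagonal is invariant. It carries three equilibria, each with the double eigenvalue $F'-1$: a source and two sinks.

Put $\Delta(x)=F(x)-x$. Equilibria solve $\mu_2=F(\mu_1)$ and $\Delta(\mu_1)=\Delta(\mu_2)$. At an off-diagonal equilibrium with $\mu_1>0$, concavity forces $\mu_1<x_0<\mu_2$, where $x_0$ maximizes $\Delta$ on $(0,\infty)$. On the interval $\{x<x_0<F(x)\}$, the function $\Delta(x)-\Delta(F(x))$ is strictly increasing. So there is at most one such equilibrium. It is a saddle, because the Jacobian determinant is $1-F'(\mu_1)(2-F'(\mu_2))<0$.

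By symmetry, each side of the diagonal contains no equilibrium other than, possibly, one saddle. By index theory there is then no cycle and no homoclinic loop, and the diagonal prevents any connection between the saddles. The Poincar\'e--Bendixson theorem shows that~\eqref{eq:planar} is a gradient-like Morse--Smale system. Its chain recurrent set consists of its equilibria.

Now let $\epsilon=\sigma+\|\bar J-\bar J_0\|$ be small, and assume $\max\|G^{\alpha\beta}\|\le3\sqrt n$. On the limit set of any trajectory, $V^\alpha$ is within $O(\sigma)$ of the constant vector given by its empirical mean, and the means solve~\eqref{eq:planar} up to an error $O(\epsilon)$. A limit set is connected and chain recurrent. It therefore lies in a ball around one homogeneous equilibrium, whose radius tends to zero with $\epsilon$, uniformly in $n$.

In this ball, $D\cF_n$ is uniformly close to the direct sum of a hyperbolic $2\times2$ matrix and $-\mathrm{Id}$. Indeed, the random part has norm $O(\sigma)$, and $V\mapsto n^{-1}\one\one^T\mathrm{diag}\,S'(V)$ is Lipschitz uniformly in $n$. The difference of two complete orbits in the ball is then a bounded solution of a linear equation with an exponential dichotomy on $\R$, so it vanishes. The limit set is thus a single equilibrium.
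\end{proof}

The last term of~\eqref{eq:Gamma} is the contribution of $K$, and it need not be small. For the matrix $\bar J=\left(\begin{smallmatrix}15&-12\\16&-5\end{smallmatrix}\right)$ of~\cite{HT}, taken here with centered inputs, the formulas give $\sigma_H\approx1.968$ and $\rho\approx0.467$. The four terms of $\Gamma$ are approximately $-0.3677$, $-0.1370$, $0.0344$ and $0.4604$. The bifurcation is supercritical, but the memory cancels almost all of the coefficient predicted by~\eqref{eq:mom}.

In the two-population network the rotation comes from the mean connectivity. We now show that the disorder can supply it as well. For $P=1$ and $\sigma=0$, differences between voltages decay exponentially. A periodic solution then solves a scalar ODE and is constant, whatever $S$, $\bar J$ and $I$. The equation for the mean at a fixed variance is also scalar.

\begin{theorem}\label{thm:one}
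Let $P=1$, so that the weights are i.i.d.\ with mean $\bar J/n$ and variance $\sigma^2/n$. There are a sigmoid $S$ satisfying our standing assumptions, and constants $\bar J>0$, $I\in\R$ and $\sigma_H,\delta>0$, such that the network has a stable rest state for each $\sigma\in(\sigma_H-\delta,\sigma_H)$ and oscillates for each $\sigma\in(\sigma_H,\sigma_H+\delta)$.
\end{theorem}

\begin{proof}
Put $\tau(\mu,v)=1-vq_v/q$. We first construct $S$ such that, at $(\mu,v)=(0,1)$,
\begin{equation}\label{eq:cond}
f_v=\tau=0,\qquad p<q,\qquad f_{vv}<0,\qquad \frac{f_{\mu v}}{f_\mu}+\frac{q_{vv}}q>0,\qquad \det\frac{\partial(f_v,\tau)}{\partial(\mu,v)}\ne0 .
\end{equation}
Let $\phi=\Phi'$. Choose a smooth, odd, compactly supported function $w$ with $|w|<1$, $\int x\phi^2w=0$ and $\int x^3\phi^2w<0$. Set $S_0(x)=\int_{-\infty}^x\phi\,(1+w)$. For a standard Gaussian $Z$, integration by parts gives $\E S_0''(Z)=0$, $\E S_0'''(Z)<0$ and $\E S_0''''(Z)<0$. Consider for the moment the unbounded function
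\[
S(x)=1+\eps S_0(x-x_0)+t\,T(x),\qquad T(x)=b^{-1}e^{bx-b^2}.
\]
A superscript $0$ will refer to $t=0$. For $X\sim\mathcal N(\mu,v)$ we have $\E T(X)^2=b^{-2}e^{2b\mu+2b^2(v-1)}$. At $(0,1)$, the terms of $f,q,p$ that are linear in $T$, and their derivatives, are $O(b^Ce^{-b^2/2})$. As $b\to\infty$, $f$ and its derivatives thus tend to those of $f^0$, while
\[
q\to q^0,\quad q_\mu\to q^0_\mu,\quad q_v\to q_v^0+2t^2,\quad p\to p^0+t^2,\quad q_{\mu v}=O(b),\quad q_{vv}=4t^2b^2+O(1).
\]
These limits hold in $C^1$ with respect to $(x_0,t)$ on compact sets.

Fix a small $\eps>0$. The limiting equations $f_v^0=0$ and $q_v^0+2t^2=q^0$ have the solution $x_0=0$, $t^2=\frac12+O(\eps)$, with $t>0$. It is nondegenerate because $\E S_0'''(Z)\neq0$. For large $b$, the equations $f_v=\tau=0$ therefore have a nondegenerate solution nearby. At this solution $p/q$ is close to $\frac12$. The derivatives $f_{\mu v}$ and $f_{vv}$ are close to negative constants, $q_{vv}$ and $-\tau_v$ are positive of order $b^2$, and $\tau_\mu=O(b)$. This gives~\eqref{eq:cond}.

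Fix such a $b$, and replace $T$ by the logistic function $T(x)/(1+e^{b(x-x_1)})$. As $x_1\to\infty$, all the quantities above converge, by dominated convergence. For large $x_1$, a last small adjustment of $(x_0,t)$ gives a bounded sigmoid that satisfies~\eqref{eq:cond}.

Given $(\mu,v)$ near $(0,1)$, choose $\sigma^2=v/q$, $\bar J=(1+\tau)/f_\mu$ and $I=\mu-\bar Jf$. Then $(\mu,v)$ is an equilibrium of~\eqref{eq:mom}, with Jacobian
\[
A=\begin{pmatrix}\tau&\bar Jf_v\\ \sigma^2q_\mu&-\tau\end{pmatrix},\qquad q_\mu>0 .
\]
At $(0,1)$ this matrix is nilpotent and $\rho(R)=p/q<1$, so (H) holds with $d=2$. The moments are coordinates on the center manifold, and the reduced equation is~\eqref{eq:exact}. Since $K=O(|g|^2)$, the quadratic part of $K$ at this point is a multiple of $\mu^2$.

By the last condition in~\eqref{eq:cond}, $f_v$ and $\tau$ can be prescribed freely near zero. Take $\tau<0$ small and $f_v=-c\tau^2$, where $c$ is the value of $2/(\bar J\sigma^2q_\mu)$ at $(0,1)$. Then $A$ has eigenvalues $\pm i\omega$ with $\omega^2\sim\tau^2$. Call $\sigma_H$ the corresponding $\sigma$, and let $y$ be the deviation of the variance from equilibrium. Using $(y,\dot y)$ as coordinates, the reduced equation becomes
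\[
\ddot y=-\omega^2y+c_1y^2+c_2y\dot y+c_3\dot y^2+\text{terms of order at least three}.
\]
As $\tau\to0$ its coefficients stay bounded, and
\[
c_1\to\frac{q_\mu f_{vv}}{2qf_\mu}<0,\qquad c_2\to\frac{f_{\mu v}}{f_\mu}+\frac{q_{vv}}q>0 .
\]
The term $K$ does not contribute to these two limits. For such an equation, the first Lyapunov coefficient is a positive multiple of $c_1c_2+O(\omega^2)$~\cite[Secs.~3.4 and 7.3]{GH}. It is therefore negative.

Finally, vary $\sigma^2$ with $\bar J$ and $I$ fixed. The equilibrium moves with velocity $-A^{-1}(0,q)^T=q\,\omega^{-2}(\bar Jf_v,-\tau)^T$. The trace $\bar Jf_\mu+\sigma^2q_v-2$ then has derivative $(qc_2+o(1))/|\tau|>0$. For small $\tau$, the field $g$ thus undergoes a supercritical Hopf bifurcation as $\sigma$ increases through $\sigma_H$. Corollary~\ref{cor} concludes the proof.
\end{proof}

We have thus shown that quenched heterogeneity can create periodic attractors in a typical large finite network. Near stationary states, the reduction also answers the two questions recalled at the outset. Quenched and stochastic networks look alike because each is governed by a system of $2P$ moment equations, with the same equation for the means. In the quenched case the memory leaves equilibria and Hopf points unchanged, although it modifies the amplitude of the cycles. As for the origin of the oscillations, we found two mechanisms. In Theorem~\ref{thm:EI}, the variance lowers the effective gain of the populations to a range where their feedback loop oscillates. In Theorem~\ref{thm:one}, the variance is itself the feedback variable: activity raises it ($q_\mu>0$), and it lowers the mean rate ($f_v<0$). The inhibitory population or adaptation variable invoked in~\cite{HT} is then unnecessary.

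Rigorous results on noise-induced oscillations and bifurcations exist for Markovian mean-field equations~\cite{scheutzow,LP,FV}, and single populations can oscillate in moment equations with finite-size corrections~\cite{TE}. These works do not involve frozen weights of variance $1/n$. The oscillations of random balanced networks in~\cite{balanced} depend on extreme eigenvalues and remain random for large $n$, whereas ours have a deterministic limit. For quenched networks, oscillatory instabilities of the mean were studied in~\cite{FTC,CT,martorell}. The closest result at the linear level is due to Mastrogiuseppe and Ostojic~\cite{MO}. They obtained, by physical arguments, the outlying eigenvalues at a stationary state from a small matrix that couples means and variances, as our matrix $A$ does. We are not aware of an earlier proof of a center manifold reduction, or of disorder-induced stable cycles, for the finite network~\eqref{eq:net}.

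Several of our tools have precedents. Identity~\eqref{eq:exact} is the equal-time case of the classical covariance equation~\cite{SCS}. Representing a wide Gaussian matrix as an operator on random variables is familiar from infinite-width limits~\cite{yang}. The successive conditioning behind~\eqref{eq:frames} follows Bolthausen~\cite{bolthausen}. Comparison with a planted model is standard for random constraint satisfaction problems~\cite{ACO}, and $\check G$ is the conditioned matrix met when counting equilibria~\cite{Tcount}. Control of the linearization on a whole ball parallels the local convexity proved by Celentano~\cite{celentano} for a symmetric model.

Our results are local, and leave several problems open. We do not follow the cycles to large amplitude, nor describe the whole range between $\sigma_0$ and $\sigma_H$. In particular, we do not prove the saddle-homoclinic onset proposed in~\cite{HT} for the inputs used in its simulations. The sigmoid of Theorem~\ref{thm:one} has two steps and was built for the purpose, and we do not show that its cycle is reached from initial data independent of the weights. Non-Gaussian or correlated weights, the regime $\rho(R)\ge1$ and the FitzHugh--Nagumo network of~\cite{HT} all require further ideas.

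\end{document}
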